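# Singular values determine the evaluation complexity of ill-posed split fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a known bounded linear operator between real Hilbert spaces, and let $S$ be an unknown mapping with a fixed point in the image of the unit ball. We determine, up to absolute constant factors, how many evaluations of $S$ a deterministic method needs to find $x$ in the ball with $\|Tx-STx\|\le\varepsilon$. Other computations are not counted. The answer is given by the Shannon capacity $\mathrm{Cap}(\delta)$ associated with the singular values of $T$ at noise level $\delta$. For $\tau$-demimetric mappings and every $T$, it is $1+\mathrm{Cap}((1-\tau)\varepsilon)$, and a known convex upper-level objective does not change this order. For nonexpansive mappings it is $1+\mathrm{Cap}(\varepsilon)$, provided $T$ is not surjective. For metric projections it is $1+\inf_\delta\{\mathrm{Cap}(\delta)+\delta^2/\varepsilon^2\}$, provided the range of $T$ has infinite codimension. Both provisos hold in the ill-posed case, where the range is not closed.

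**MSC:** 47H09; 47J25; 65K15; 65Y20; 90C25

**Keywords:** Split fixed point problem; Split feasibility problem; Bilevel problem; Demimetric mapping; Oracle complexity; Singular values

## 1 Introduction

Let $\mathcal H_1$ and $\mathcal H_2$ be real Hilbert spaces, let $T:\mathcal H_1\to\mathcal H_2$ be a nonzero bounded linear operator, and let $S:\mathcal H_2\to\mathcal H_2$ have fixed point set $\mathrm{Fix}(S)$. The *split fixed point problem* asks for a point $x$ with $Tx\in\mathrm{Fix}(S)$. When $S$ is the metric projection $P_Q$ onto a closed convex set, this is the split constraint of Censor and Elfving [2]. Byrne [3] treated it with the step
$$x^+=x-\sigma T^*(I-S)Tx,\tag{1.1}$$
which was extended to wider classes of mappings in [4, 5] and made self-adaptive in [6].

Ceng, Ghosh, Shehu and Yao [1] considered a bilevel version. They solve a strongly monotone variational inequality over $\{x\in D:Tx\in\mathrm{Fix}(S)\}$. Here $S$ is $\tau$-demimetric, and the closed convex set $D$ is described by a pseudomonotone variational inequality and finitely many nonexpansive mappings. Their algorithm uses (1.1) with
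$$0<\sigma<\frac{(1-\tau)\|(I-S)Tx\|^2}{\|T^*(I-S)Tx\|^2}.\tag{1.2}$$
They prove strong convergence and compare iteration counts on an example with
$$(Tx)(s)=\int_0^1e^{-st}x(t)\,dt,\qquad x\in L_2([0,1]).\tag{1.3}$$
This operator has infinite rank, but its singular values decay very fast. The example raises the question of how quickly a split problem can be solved at all, and which features of $T$ decide the answer.

Let $\mathbb B$ be the closed unit ball of $\mathcal H_1$, and assume that $T(\mathbb B)\cap\mathrm{Fix}(S)\ne\emptyset$. A ball of radius $R$ is covered by replacing $T$ with $RT$. We consider the following task:
$$\text{Find } x\in\mathbb B \text{ such that }\|Tx-STx\|\le\varepsilon.\tag{1.4}$$
A *method* knows $T$ and $\varepsilon$, and evaluates $S$ at adaptively chosen points, which may lie anywhere in $\mathcal H_2$. It *succeeds* if one of these points is $Tx$ for a solution $x$ of (1.4). Only evaluations of $S$ are counted. We write $N_\tau(\varepsilon)$, $N_{\rm ne}(\varepsilon)$ and $N_{\rm pr}(\varepsilon)$ for the least number of evaluations with which a deterministic method succeeds for all $\tau$-demimetric mappings, all nonexpansive mappings and all metric projections, respectively, that satisfy our assumption.

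The classical bounds use only the norm of $T$ or the dimension. The Fejér inequality for (1.1) gives $O(\|T\|^2/\varepsilon^2)$ evaluations for fixed $\tau$, and Nesterov's method [8] gives $O(\|T\|/\varepsilon)$ for projections. Without a split constraint, Halpern's iteration needs $O(1/\varepsilon)$ evaluations of a nonexpansive mapping, which is optimal in high dimension [9, 10]. In dimension $d$, cutting methods need $O(d\log(1/\varepsilon))$ evaluations [7, 11]. Spectral decay is known to help for linear equations [12], and more recently for minimization under assumptions on the Hessian [13]. Polynomial rates for hierarchical variational inequalities are given in [14]. We know of no earlier matching bounds for nonlinear split problems with a prescribed operator.

Let $s_1\ge s_2\ge\cdots$ be the singular values of $T$, defined in Sect. 2 also for noncompact $T$. Put
$$\mathrm{Cap}(\delta)=\sup\Big\{\sum_i\log\Big(1+\frac{p_is_i^2}{\delta^2}\Big):p_i\ge0,\ \sum_ip_i\le1\Big\},\qquad \mathrm{Acc}(\varepsilon)=\inf_{\delta>0}\Big\{\mathrm{Cap}(\delta)+\frac{\delta^2}{\varepsilon^2}\Big\}.$$
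Apart from a factor of two, $\mathrm{Cap}(\delta)$ is the capacity of parallel Gaussian channels with gains $s_i$, noise variance $\delta^2$ and total power one [15]. We prove that, with absolute constants and for all $\varepsilon>0$,
$$\begin{aligned}
N_\tau(\varepsilon)&\asymp1+\mathrm{Cap}((1-\tau)\varepsilon)&&\text{for every }T,\\
N_{\rm ne}(\varepsilon)&\asymp1+\mathrm{Cap}(\varepsilon)&&\text{if }T\text{ is not surjective},\\
N_{\rm pr}(\varepsilon)&\asymp1+\mathrm{Acc}(\varepsilon)&&\text{if }\operatorname{ran}T\text{ has infinite codimension}.
\end{aligned}$$
An operator range of finite codimension is closed, so all three formulas apply whenever $\operatorname{ran}T$ is not closed.

For example, if $s_i\asymp i^{-\alpha}$, the usual orders $\varepsilon^{-2}$ and $\varepsilon^{-1}$ are replaced by the optimal orders $\varepsilon^{-2/(2\alpha+1)}$ and $\varepsilon^{-1/(\alpha+1)}$. For (1.3), all three complexities are polylogarithmic. The second formula also shows that Halpern's acceleration does not extend to split problems in general. If $T$ misses even one direction, nonexpansive mappings are as hard as $0$-demimetric ones.

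Section 2 collects definitions and properties of the capacity. Section 3 presents the algorithms, proves the matching lower bounds, and compares the arguments with earlier ones. Section 4 evaluates the formulas for particular operators.

## 2 Preliminaries

A mapping $S:\mathcal H_2\to\mathcal H_2$ is called:

(i) *nonexpansive* if it is $1$-Lipschitz, and *firmly nonexpansive* if $2S-I$ is nonexpansive;

(ii) *$\tau$-demimetric*, where $\tau<1$, if $\mathrm{Fix}(S)\neq\emptyset$ and
$$\langle y-Sy,y-p\rangle\ge\tfrac{1-\tau}{2}\|y-Sy\|^2\qquad\forall y\in\mathcal H_2,\ p\in\mathrm{Fix}(S).\tag{2.1}$$

A nonexpansive mapping with a fixed point is $0$-demimetric. We say that $I-S$ is *demiclosed at zero* if $y_t\rightharpoonup y$ and $y_t-Sy_t\to0$ imply $Sy=y$.

We write $u\otimes u$ for the operator $x\mapsto\langle u,x\rangle u$. Logarithms are natural unless a base is shown. The singular values of $T$ are
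$$s_i=\sup_{\dim X=i}\ \min_{x\in X,\ \|x\|=1}\|Tx\|,$$
where $X$ ranges over subspaces of $\mathcal H_1$, and $s_i=0$ if $i>\dim\mathcal H_1$.

**Lemma 2.1** (See [16, Sect. 5] and [15])

(i) *If a real random variable $\xi$ has a log-concave law, mean zero and variance $\sigma^2$, then $\Pr(\xi\ge r\sigma)\ge1/e-r$ for $r\ge0$. Linear images of log-concave laws are log-concave.*

(ii) *The covariance $\Sigma$ of the uniform law on a convex body $P\subset\mathbb R^k$ satisfies $\det\Sigma\ge(2\pi e)^{-k}\operatorname{vol}(P)^2$.*

Part (i) combines Grünbaum's inequality with the bound $1$ on a log-concave density of variance one. Part (ii) expresses that Gaussian laws maximize entropy for a given covariance.

**Lemma 2.2** *The function $\mathrm{Cap}$ is nonincreasing and has the following properties.*

(i) *$\mathrm{Cap}(\delta)\le\|T\|^2/\delta^2$, and $\mathrm{Cap}(\delta/M)\le M^2\mathrm{Cap}(\delta)$ for $M\ge1$.*

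(ii) *Let $\delta\le\|T\|$, and let $k=k(\delta)$ be the largest integer with $s_k^2\ge k\delta^2$. Then*
$$\tfrac12\mathrm{Cap}(\delta)\le\sum_{i=1}^k\log\frac{e\,s_i}{\delta\sqrt k}\le2\,\mathrm{Cap}(\delta).$$

(iii) *For unit vectors $u_1,\dots,u_n\in\mathcal H_2$,*
$$\log\det\Big(I+\frac1{n\delta^2}\sum_{t=1}^nT^*u_t\otimes T^*u_t\Big)\le\mathrm{Cap}(\delta).$$

*Proof* Part (i) follows from $\log(1+u)\le u$ and $\log(1+M^2u)\le M^2\log(1+u)$.

For the right inequality in (ii), take $p_i=1/k$ for $i\le k$ and use $\log(1+u^2)\ge\frac12\log(eu)$ for $u\ge1$. For the left one, apply $\log(1+ab)\le\log^+a+b$ with $a=s_i^2/((k+1)\delta^2)$ and $b=(k+1)p_i$. Since $a<1$ for $i>k$, this gives
$$\mathrm{Cap}(\delta)\le k+1+\sum_{i\le k}\log\frac{s_i^2}{k\delta^2}\le2\sum_{i\le k}\log\frac{e\,s_i}{\delta\sqrt k}.$$

For (iii), let $p_1\ge p_2\ge\cdots$ be the eigenvalues of $\Lambda=\frac1n\sum_t u_t\otimes u_t$, which sum to one. Let $\Pi$ be the orthogonal projection onto $\operatorname{ran}\Lambda$. Horn's inequality [17, Sect. 3.3], applied to the finite-rank operators $\Lambda^{1/2}$ and $\Pi T$, gives
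$$\prod_{i\le m}s_i(\Lambda^{1/2}T)\le\prod_{i\le m}\sqrt{p_i}\,s_i\qquad\forall m\ge1.$$
The function $v\mapsto\log(1+e^{2v}/\delta^2)$ is increasing and convex. Hence weak majorization yields $\log\det(I+T^*\Lambda T/\delta^2)\le\sum_i\log(1+p_is_i^2/\delta^2)$. □

**Lemma 2.3** *If $500\delta\le\|T\|$, there are orthonormal vectors $f_1,\dots,f_k\in\mathcal H_2$ and numbers $b_i\ge250\delta$ such that*
$$P:=\Big\{\sum_i t_if_i:|t_i|\le b_i\Big\}\subset T(\mathbb B),\qquad\sum_{i=1}^k\log\frac{b_i}{83\delta}\ge\tfrac12\mathrm{Cap}(500\delta).\tag{2.2}$$

*Proof* Let $k=k(500\delta)$ and $b_i=s_i/(2\sqrt k)\ge250\delta$. For each $i\le k$, choose an $i$-dimensional subspace on which $\|Tx\|\ge s_i\|x\|/2$. The singular value decomposition of $T$ on the sum of these subspaces gives orthonormal systems $(x_i)$ and $(f_i)$ with $Tx_i=\sigma_if_i$ and $\sigma_i\ge s_i/2$. A point of $P$ is the image of $\sum_i(t_i/\sigma_i)x_i\in\mathbb B$. The inequality follows from Lemma 2.2(ii), because $166e<500$. □

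## 3 Complexity analysis

The upper bounds allow additional known data:

- a proper, convex, lower semicontinuous upper-level objective $\Phi:\mathcal H_1\to(-\infty,+\infty]$, which may include the indicator function of other constraints;
- a closed convex set $D\subset\mathcal H_1$.

Problem (1.4) corresponds to $\Phi=0$ and $D=\mathcal H_1$. Both of our methods call the following rule, which proposes centers in $\mathcal H_2$ and receives unit vectors in return.

**Algorithm 3.1** (*Gaussian centroid rule*)

**Initialization:** Given $\delta>0$, put $n=\lfloor32\,\mathrm{Cap}(\delta)\rfloor+1$.

**Iterative steps:** For $t=1,\dots,n$:

*Step 1.* On $X_t=\operatorname{span}\{T^*u_s:s<t\}$, compute the mean $\bar x_t$ of the probability density proportional to
$$\exp\Big(-\frac n8\|x\|^2-\sum_{s<t}\ell_s(x)\Big),\qquad\ell_s(x)=\Big(1+\frac{\langle u_s,Tx-c_s\rangle}{\delta}\Big)_+^2.$$
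If $X_t=\{0\}$, put $\bar x_t=0$.

*Step 2.* Propose $c_t=T\bar x_t$ and receive a unit vector $u_t\in\mathcal H_2$.

**Lemma 3.1** *Whatever unit vectors are received, no $x^*\in\mathbb B$ satisfies*
$$\langle u_t,c_t-Tx^*\rangle\ge\delta\tag{3.1}$$
*for all $t=1,\dots,n$.*

*Proof* Suppose that such an $x^*$ exists. Projecting it onto $X=\operatorname{span}\{T^*u_t:t\le n\}$ preserves (3.1), so assume $x^*\in X$. Let $\zeta$ be a centered Gaussian vector in $X$ with covariance $(4/n)I$, and put $Z_t=\mathbb E\exp(-\sum_{s\le t}\ell_s(\zeta))$, with $Z_0=1$.

Reweight the law of $\zeta$ by $\exp(-\sum_{s<t}\ell_s)/Z_{t-1}$. The result is the product of the law in Step 1 and a centered Gaussian law on $X\ominus X_t$. It is therefore log-concave with mean $\bar x_t$. By Lemma 2.1(i), it gives probability at least $1/e$ to the event $\langle u_t,Tx-c_t\rangle\ge0$, on which $\ell_t\ge1$. Thus
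$$Z_t/Z_{t-1}\le1-(1-e^{-1})/e<e^{-1/4},\qquad\text{and so}\qquad Z_n\le e^{-n/4}.$$

On the other hand, (3.1) implies
$$\sum_t\ell_t(x^*+z)\le q(z):=\delta^{-2}\sum_t\langle T^*u_t,z\rangle^2 .$$
Translating the Gaussian integral and using that $q$ is even, we get
$$Z_n\ge e^{-n\|x^*\|^2/8}\,\mathbb E\Big[\cosh\big(\tfrac n4\langle x^*,\zeta\rangle\big)e^{-q(\zeta)}\Big]\ge e^{-n/8}\det\Big(I+\frac8{n\delta^2}\sum_tT^*u_t\otimes T^*u_t\Big)^{-1/2}.$$
By Lemma 2.2(iii) and (i), the last expression is at least $\exp(-n/8-4\,\mathrm{Cap}(\delta))$. Hence $n\le32\,\mathrm{Cap}(\delta)$, a contradiction. □

**Algorithm 3.2** (*Bilevel method for demimetric mappings*)

**Initialization:** Start Algorithm 3.1 with $\delta=(1-\tau)\varepsilon/4$.

**Iterative steps:** For $t=1,\dots,n$:

*Step 1.* Compute $m_t=\inf\{\Phi(x):x\in\mathbb B,\ \|Tx-c_t\|\le\delta\}$. If $m_t=+\infty$, go to Step 3.

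*Step 2.* Take a minimizer $x_t$ and evaluate $g_t=Tx_t-STx_t$. If $\|g_t\|>\varepsilon$, pass $u_t=g_t/\|g_t\|$ to Algorithm 3.1 and end the iteration. Otherwise record $x_t$ and go to Step 3.

*Step 3.* Pass a unit vector $u_t$ such that $\langle u_t,c_t-y\rangle\ge\delta$ for all $y\in Y_t:=T\{x\in\mathbb B:\Phi(x)<m_t\}$.

**Output:** A recorded point $\hat x$ with the least value of $\Phi$.

*Remark 3.1* The minimizer in Step 2 exists by weak compactness. The set $Y_t$ is convex and has distance at least $\delta$ from $c_t$. In Step 3 one may therefore normalize $c_t-P_{\overline{Y_t}}c_t$, or take any unit vector if $Y_t=\emptyset$.

**Lemma 3.2** *Let $S$ be $\tau$-demimetric, and suppose that $\Omega=\{x\in\mathbb B:\Phi(x)<\infty,\ Tx\in\mathrm{Fix}(S)\}$ is nonempty. Algorithm 3.2 uses at most $32\,\mathrm{Cap}((1-\tau)\varepsilon/4)+1$ evaluations and returns $\hat x\in\mathbb B$ with*
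$$\|T\hat x-ST\hat x\|\le\varepsilon,\qquad\Phi(\hat x)\le\inf_\Omega\Phi.$$

*Proof* Each iteration uses at most one evaluation. Fix $x^*\in\Omega$, and suppose that no recorded point has objective value at most $\Phi(x^*)$. Whenever Step 3 is reached we then have $\Phi(x^*)<m_t$, so (3.1) holds. In every other iteration, (2.1) gives
$$\langle u_t,c_t-Tx^*\rangle\ge\langle u_t,Tx_t-Tx^*\rangle-\delta\ge\tfrac{1-\tau}2\varepsilon-\delta=\delta.$$
This contradicts Lemma 3.1. □

For projections we can do better. Let $h:\mathcal H_2\to[0,\infty)$ be convex with a $1$-Lipschitz gradient. The main example is $h=\frac12\operatorname{dist}(\cdot,Q)^2$, whose value and gradient are obtained from one evaluation of $P_Q$. Put
$$K=T(D\cap\mathbb B),\qquad\Psi=h+\tfrac12\operatorname{dist}(\cdot,K)^2.$$
The set $K$ is known, convex and weakly compact, and $\nabla\Psi$ is $2$-Lipschitz.

**Algorithm 3.3** (*Accelerated centroid method*)

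**Initialization:** Start Algorithm 3.1 with any $\delta>0$. Put $J=\lceil16\delta^2/\varepsilon^2\rceil$, $j=0$ and $z_0=0$.

**Iterative steps:** While $j<J$, with $c$ denoting the current center:

*Step 1.* Put $\alpha_j=2/(j+2)$ and $w=(1-\alpha_j)z_j+\alpha_jc$. Evaluate $\Psi(w)$ and $g=\nabla\Psi(w)$.

*Step 2.* If $\Psi(w)+\langle g,c-w\rangle>\delta\|g\|$, pass $g/\|g\|$ to Algorithm 3.1 and obtain a new center. Otherwise keep the center, put $z_{j+1}=w-g/2$, and increase $j$ by one.

**Output:** A point $\hat x\in D\cap\mathbb B$ with $T\hat x=P_Kz_J$.

**Lemma 3.3** *Suppose that $h(Tx^*)=0$ for some $x^*\in D\cap\mathbb B$. Then Algorithm 3.3 is well defined, stops after at most $32\,\mathrm{Cap}(\delta)+J$ iterations, and gives $h(T\hat x)\le\varepsilon^2/2$.*

*Proof* Since $\Psi(Tx^*)=0$, convexity gives $\langle g,w-Tx^*\rangle\ge\Psi(w)$. If the test in Step 2 holds, then $\langle g,c-Tx^*\rangle>\delta\|g\|$. So $g\ne0$ and (3.1) holds. By Lemma 3.1, this happens at most $n-1\le32\,\mathrm{Cap}(\delta)$ times.

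If the test fails, we have
$$\Psi(w)+\langle g,c-w\rangle\le\delta\|g\|,\qquad\Psi(w)+\langle g,z_j-w\rangle\le\Psi(z_j).$$
Combining these with weights $\alpha_j$ and $1-\alpha_j$ gives $\Psi(w)\le(1-\alpha_j)\Psi(z_j)+\alpha_j\delta\|g\|$. The descent inequality then yields
$$\Psi(z_{j+1})\le\Psi(w)-\tfrac14\|g\|^2\le(1-\alpha_j)\Psi(z_j)+\alpha_j^2\delta^2.$$
Since $\alpha_0=1$, induction gives $\Psi(z_j)\le4\delta^2/(j+2)$ for $j\ge1$. Thus $\Psi(z_J)\le\varepsilon^2/4$.

Finally, $\|\nabla h\|^2\le2h$, so $\sqrt{2h}$ is $1$-Lipschitz. Therefore
$$\sqrt{2h(P_Kz_J)}\le\sqrt{2h(z_J)}+\operatorname{dist}(z_J,K)\le2\sqrt{\Psi(z_J)}\le\varepsilon.\qquad□$$

We turn to lower bounds. For nonexpansive mappings and projections, each answer must be compatible with all earlier answers. We ensure this by generating the answers from a variational inequality on a simplex of growing dimension.

Let $V$ be a Euclidean space and $\gamma\ge0$. A *list* consists of pairs $(y_j,\eta_j)$, $1\le j\le m$, with $y_j\in V$ and $\eta_j>0$, except that $\eta_m=0$ is allowed. For $q\in V$, $r\in\mathbb R^m$ and $\lambda$ in the probability simplex $\Delta_m$, put
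$$x(\lambda)=\sum_j\lambda_jy_j,\qquad E_j(\lambda)=\langle x(\lambda)-q,y_j\rangle+\eta_j^2\lambda_j-\gamma^2\sum_{i<j}\lambda_i-r_j.\tag{3.2}$$
We call $\lambda$ an *equilibrium for $(q,r)$* if
$$\sum_jE_j(\lambda)(\lambda_j'-\lambda_j)\ge0\qquad\forall\lambda'\in\Delta_m.\tag{3.3}$$
Equivalently, $E_j(\lambda)=\min_iE_i(\lambda)$ whenever $\lambda_j>0$.

If $\sum_j\mu_j=0$, then $-\sum_{i<j}\mu_i\mu_j=\frac12\sum_j\mu_j^2$. Hence, for $\mu=\lambda-\lambda'$,
$$\sum_j\big(E_j(\lambda)-E_j(\lambda')\big)\mu_j=\|x(\lambda)-x(\lambda')\|^2+\sum_j\Big(\eta_j^2+\frac{\gamma^2}2\Big)\mu_j^2.\tag{3.4}$$
So $E$ is continuous and strictly monotone on $\Delta_m$, and there is exactly one equilibrium. When a list is extended, we extend $r$ and $\lambda$ by zeros.

Consider the following game, which starts with the empty list. In round $t$, an opponent chooses $q_t\in V$ and $r^t\in\mathbb R^{2t-2}$. We then append two pairs and announce the equilibrium $\lambda^t\in\Delta_{2t}$ for $(q_t,r^t)$.

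**Lemma 3.4** *Let $500\delta\le\|T\|$, $0\le\gamma\le\delta$ and $14(n-1)\le\mathrm{Cap}(500\delta)$. Let $P$ be the box of Lemma 2.3, and let $V$ be its span. We can play $n$ rounds with all $\eta_j\ge\delta$, and then append a pair $(y^*,0)$ with $y^*\in P$, so that every $\lambda^t$ is the equilibrium for $(q_t,r^t)$ in the final list.*

*Proof* We maintain convex bodies $P=P_1\supset P_2\supset\cdots$. Let $o_t$ and $\Sigma_t$ be the centroid and covariance of $P_t$, and put $\mathcal E_t=\{\Sigma_t^{1/2}v:\|v\|\le1\}$. By Lemma 2.1(i), a closed half-space that meets $o_t+\frac1{10}\mathcal E_t$ contains more than a quarter of the volume of $P_t$. By separation, this also shows that $o_t+\frac1{10}\mathcal E_t\subset P_t$.

For a nonempty list with all $\eta_j>0$, define a positive definite operator on $V\times\mathbb R$ by
$$M=\begin{pmatrix}I&0\\0&0\end{pmatrix}+\sum_j\eta_j^{-2}(y_j,1)\otimes(y_j,1).$$
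The formula for least-norm solutions of a linear system gives
$$|(w,\beta)|^2:=\langle M^{-1}(w,\beta),(w,\beta)\rangle=\min\Big\{\Big\|w-\sum_j\mu_jy_j\Big\|^2+\sum_j\eta_j^2\mu_j^2:\ \sum_j\mu_j=\beta\Big\}.\tag{3.5}$$
In particular, $|(y_j,1)|\le\eta_j$. Appending a pair $(y,\eta)$ does not increase this norm, and it multiplies $\det M$ by $1+|(y,1)|^2/\eta^2$.

Let $G$ be the $V\times V$ block of $M^{-1}$, so that $|(w,0)|^2=\langle Gw,w\rangle$. The Schur complement formulas give
$$\langle G^{-1}\xi,\xi\rangle=\|\xi\|^2+\min_{\beta\in\mathbb R}\sum_j\frac{(\langle\xi,y_j\rangle+\beta)^2}{\eta_j^2},\qquad\det G=\frac{\sum_j\eta_j^{-2}}{\det M}.\tag{3.6}$$

**Step 1.** We choose the first pair of round $t$.

Suppose that $(o_t,\rho)$ is appended, and consider $\max_{w\in\mathcal E_t}|(w,0)|$ as a function of $\rho>0$. It is continuous. By (3.6), with the choice $\beta=-\langle\xi,o_t\rangle$ for the upper estimate,
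$$I\preceq G^{-1}\preceq I+\sum_{j\le2t-2}\eta_j^{-2}(y_j-o_t)\otimes(y_j-o_t).$$
So this function lies between two positive constants, and it equals $40\rho$ at some $\rho=\rho_t>0$.

Append $(o_t,\rho_t)$, and let $M_t$, $G_t$ and $|\cdot|_t$ refer to the resulting list of $2t-1$ pairs. We have
$$\max_{w\in\mathcal E_t}|(w,0)|_t=40\rho_t.\tag{3.7}$$
Choose $d\in\frac1{20}\mathcal E_t$ with $|(d,0)|_t=2\rho_t$.

**Step 2.** We choose the second pair from the two candidates $(o_t\pm d,\rho_t)$.

Let $\lambda^\pm$ be the corresponding equilibria for $(q_t,r^t)$. Put $\theta_\pm=\lambda^\pm_{2t}$ and $a^\pm=q_t-x(\lambda^\pm)$, each computed in its own list. We claim that at least one sign satisfies
$$|\langle a^\pm,d\rangle|\ge2\rho_t^2\theta_\pm.\tag{3.8}$$

A common translation of $q_t$ and all $y_j$ changes neither the equilibria nor $|(d,0)|_t$. So we may assume $o_t=0$ while proving the claim. Put
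$$\mu=\lambda^+-\lambda^-,\qquad z=\sum_{j<2t}\mu_jy_j,\qquad\Theta=\theta_++\theta_-.$$
Adding the two inequalities (3.3) and discarding the nonnegative term in $\gamma^2$, we obtain
$$\langle a^--a^+,z\rangle-\mu_{2t}\langle a^++a^-,d\rangle+\sum_j\eta_j^2\mu_j^2\le0.$$
Since $a^--a^+=z+\Theta d$ and $\mu_{2t}=\theta_+-\theta_-$, this reads
$$\|z+\Theta d\|^2+\sum_j\eta_j^2\mu_j^2\le2\theta_+\langle a^-,d\rangle-2\theta_-\langle a^+,d\rangle.\tag{3.9}$$

Define $\mu'\in\mathbb R^{2t-1}$ by merging the last two coordinates of $\mu$ into their sum. Then $\sum_j\mu_j'=0$, and $\sum_j\mu_j'y_j=z$ because $y_{2t-1}=0$. Since $\eta_{2t-1}=\eta_{2t}$, we also have $\sum_j\eta_j^2\mu_j'^2\le2\sum_j\eta_j^2\mu_j^2$. Using $-\mu'$ in (3.5), we see that the left side of (3.9) is at least
$$\tfrac12\Theta^2|(d,0)|_t^2=2\rho_t^2\Theta^2 .$$
If (3.8) failed for both signs, then $\theta_\pm>0$, and the right side of (3.9) would be strictly less than $8\rho_t^2\theta_+\theta_-\le2\rho_t^2\Theta^2$. This proves the claim.

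Append a candidate that satisfies (3.8), and denote its data by $\lambda^t$, $a_t$ and $\theta_t$. Put
$$P_{t+1}=\{y\in P_t:\langle a_t,y-y_{2t}\rangle\le-2\rho_t^2\theta_t\}.\tag{3.10}$$
By (3.8), one of the points $y_{2t}\pm d$ satisfies the inequality in (3.10), and both lie in $o_t+\frac1{10}\mathcal E_t$. Hence
$$\operatorname{vol}(P_{t+1})\ge\tfrac14\operatorname{vol}(P_t).\tag{3.11}$$
This includes the case $a_t=0$, in which $\theta_t=0$ and $P_{t+1}=P_t$.

**Step 3.** We show that $\rho_t\ge\delta$ for $t\le n$.

Comparing second moments about $o_t$ by means of (3.11) gives
$$\langle\xi,o_{t+1}-o_t\rangle^2+\langle\Sigma_{t+1}\xi,\xi\rangle\le4\langle\Sigma_t\xi,\xi\rangle\qquad\forall\xi\in V.$$
Thus $o_{t+1}-o_t\in2\mathcal E_t$ and $\mathcal E_{t+1}\subset2\mathcal E_t$. Together with (3.7) and $|(o_t,1)|_t\le\rho_t$, this yields
$$\rho_{t+1}\le2\rho_t,\qquad|(y_{2t},1)|_t\le3\rho_t,\qquad|(o_{t+1},1)|_t\le81\rho_t.$$
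Consequently,
$$\frac{\det M_{t+1}}{\det M_t}\le10\Big(1+\frac{81^2\rho_t^2}{\rho_{t+1}^2}\Big)\le65650\,\frac{\rho_t^2}{\rho_{t+1}^2}.$$
Since $\det M_1=\rho_1^{-2}$, we get $\det M_t\le65650^{t-1}\rho_t^{-2}$. By (3.6), it follows that $\det G_t\ge65650^{1-t}$.

By (3.7), the largest eigenvalue of $\Sigma_t^{1/2}G_t\Sigma_t^{1/2}$ is $(40\rho_t)^2$. Lemma 2.1(ii) and (3.11) therefore give
$$(40\rho_t)^{2k}\ge\det G_t\det\Sigma_t\ge(16\cdot65650)^{1-t}\prod_{i=1}^k\frac{2b_i^2}{\pi e}.$$
We have $16\cdot65650<e^{14}$ and $40\sqrt{\pi e/2}<83$. So (2.2) implies
$$k\log\frac{\rho_t}\delta\ge\sum_{i=1}^k\log\frac{b_i}{83\delta}-7(t-1)\ge0.$$

**Step 4.** We check that the announced equilibria remain valid.

Take any $y^*\in P_{n+1}$ and append $(y^*,0)$. Fix $t$ and evaluate (3.2) at $\lambda^t$, with data $(q_t,r^t)$, in the final list. The values $E_j$ with $j\le2t$ are unchanged. For $j>2t$ we have $y_j\in P_{t+1}$ and $r_j^t=r^t_{2t}=0$. Hence, by (3.10) and $\gamma\le\delta\le\rho_t$,
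$$E_j(\lambda^t)-E_{2t}(\lambda^t)=-\langle a_t,y_j-y_{2t}\rangle-(\rho_t^2+\gamma^2)\theta_t\ge0.$$
The minimum of the $E_j$ is therefore unchanged, and $\lambda^t$ is still the equilibrium. □

**Theorem 3.1** *Let $T$ be a nonzero bounded linear operator between real Hilbert spaces, let $\varepsilon>0$, and let $\tau<1$.*

(i) *We have*
$$\tfrac18\mathrm{Cap}\big(500(1-\tau)\varepsilon\big)\le N_\tau(\varepsilon)\le32\,\mathrm{Cap}\big((1-\tau)\varepsilon/4\big)+1.$$
*The lower bound also holds for randomized methods that succeed with probability at least $1/2$, even if $I-S$ is required to be demiclosed at zero.*

(ii) *If $T$ is not surjective, then*
$$\tfrac1{14}\mathrm{Cap}(2000\varepsilon)\le N_{\rm ne}(\varepsilon)\le32\,\mathrm{Cap}(\varepsilon/4)+1.$$
*The lower bound holds already for firmly nonexpansive mappings.*

(iii) *If $\operatorname{ran}T$ has infinite algebraic codimension in $\mathcal H_2$, then*
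$$\frac{\mathrm{Acc}(\varepsilon)}{3\cdot10^6}\le N_{\rm pr}(\varepsilon)\le32\,\mathrm{Acc}(\varepsilon)+2.$$

*All three upper bounds hold for every $T$.*

Success requires at least one evaluation. So the theorem and Lemma 2.2(i) give the three equivalences stated in Sect. 1.

*Proof* **Step 1.** We prove the upper bounds.

Those in (i) and (ii) follow from Lemma 3.2 with $\Phi=0$. For (iii), apply Lemma 3.3 with $D=\mathcal H_1$ and $h=\frac12\operatorname{dist}(\cdot,Q)^2$, and make one more evaluation at $T\hat x$. This takes at most $32\,\mathrm{Cap}(\delta)+16\delta^2/\varepsilon^2+2$ evaluations. Now take the infimum over $\delta$.

**Step 2.** We prove the lower bound in (i).

Put $\delta=(1-\tau)\varepsilon$. If $500\delta>\|T\|$, then $\mathrm{Cap}(500\delta)<1$ and there is nothing to prove. Otherwise take the box of Lemma 2.3 and put $L_i=\lfloor\log_2(b_i/\delta)\rfloor$. By (2.2), $L:=\sum_iL_i\ge\frac12\mathrm{Cap}(500\delta)$.

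Choose independent uniform signs $\omega_{il}$ for $0\le l<L_i$, and define
$$y^*=\delta\sum_i\sum_{l<L_i}\omega_{il}2^lf_i\in P,\qquad m_{il}=\delta\sum_{l<l'<L_i}\omega_{il'}2^{l'}.$$
Then $\omega_{il}(\langle y^*,f_i\rangle-m_{il})\ge\delta$. Say that $y$ *passes test $(i,l)$* if $\langle y,f_i\rangle-m_{il}$ has sign $\omega_{il}$, with zero counted as positive. Order the tests by increasing $i$ and then by decreasing $l$, so that $m_{il}$ depends only on earlier signs. Define
$$Sy=\begin{cases}y+2\varepsilon\,\omega_{il}f_i&\text{if }(i,l)\text{ is the first test that }y\text{ fails},\\[2pt] y-\frac2{1-\tau}(y-y^*)&\text{if }y\text{ passes all tests}.\end{cases}$$
Then $\mathrm{Fix}(S)=\{y^*\}$. In the first case,
$$\langle y-Sy,y-y^*\rangle\ge2\varepsilon\delta=\tfrac{1-\tau}2\|y-Sy\|^2,$$
and in the second case (2.1) is an equality. So $S$ is $\tau$-demimetric. Moreover, $y_t-Sy_t\to0$ forces $y_t\to y^*$, so $I-S$ is demiclosed at zero.

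After each evaluation, reveal all signs up to and including the first failed test, or all signs if no test fails. This information determines the answer. Given the past, the unrevealed signs are independent and uniform, so each new test is passed with probability $1/2$. One evaluation thus reveals at most two new signs in expectation.

Success requires an evaluated point that passes all tests, and then all $L$ signs have been revealed. By Markov's inequality, $N$ evaluations succeed with probability at most $2N/L$. Success probability at least $1/2$ therefore requires $N\ge L/4\ge\frac18\mathrm{Cap}(500\delta)$.

**Step 3.** We prove the lower bound in (ii).

Put $\delta=\gamma=4\varepsilon$, and consider a deterministic method with $n$ evaluations, where $1\le n<\mathrm{Cap}(500\delta)/14$. By Lemma 2.2(i) we have $500\delta\le\|T\|$, so Lemma 3.4 applies.

Since $T$ is not surjective, there are unit vectors $v_j$ with $T^*v_j\to0$. As $V$ is a finite-dimensional subspace of $\operatorname{ran}T$, we also have $P_Vv_j\to0$. Hence there is a unit vector $e_0\perp V$ with $\|T^*e_0\|\le\varepsilon$.

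When the method asks for the value at $w_t$, play the game with $q_t=P_Vw_t$ and $r^t=0$, and answer
$$\tfrac12\big(w_t+x(\lambda^t)+\gamma e_0\big).\tag{3.12}$$
For $w\in\mathcal H_2$, let $\lambda(w)$ be the equilibrium for $(P_Vw,0)$ in the final list, and put
$$S_0w=x(\lambda(w))+\gamma\big(1-\lambda_{2n+1}(w)\big)e_0.$$
Given $w$ and $w'$, write $\mu=\lambda(w)-\lambda(w')$ and $z=x(\lambda(w))-x(\lambda(w'))$. Adding the two inequalities (3.3) and using (3.4), we obtain
$$\|z\|^2+\tfrac12\gamma^2\mu_{2n+1}^2\le\langle w-w',z\rangle\le\tfrac12\|w-w'\|^2+\tfrac12\|z\|^2.$$
Thus $\|S_0w-S_0w'\|^2=\|z\|^2+\gamma^2\mu_{2n+1}^2\le\|w-w'\|^2$.

For $w=y^*$, all $E_j$ vanish at the last vertex of the simplex, so $S_0y^*=y^*$. Hence $S=\frac12(I+S_0)$ is firmly nonexpansive and fixes $y^*\in T(\mathbb B)$. By Lemma 3.4, it agrees with all answers (3.12). However, if $w_t\in T(\mathbb B)$, then
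$$\|Sw_t-w_t\|\ge\langle Sw_t-w_t,e_0\rangle\ge\tfrac12(\gamma-\varepsilon)>\varepsilon.$$
So the method fails on $S$.

**Step 4.** We prove the lower bound in (iii).

Suppose that a deterministic method always succeeds with $n$ evaluations, and put $\delta=3\varepsilon\sqrt n$. It suffices to show that $\mathrm{Cap}(500\delta)\le14n$, because then
$$\mathrm{Acc}(\varepsilon)\le\mathrm{Cap}(500\delta)+(500\delta)^2/\varepsilon^2\le3\cdot10^6\,n.$$
Assume the contrary. Then Lemma 3.4 applies with $\gamma=0$.

Let $\mathcal H_0$ be the spectral subspace of $TT^*$ for $[0,\varepsilon^2]$. Its orthogonal complement lies in $\operatorname{ran}T$, so $\mathcal H_0$ has infinite dimension. Also $\|T^*v\|\le\varepsilon\|v\|$ on $\mathcal H_0$.

When the method asks for the value at $w_t$, choose orthonormal vectors $e_{2t-1},e_{2t}\in\mathcal H_0$ that are orthogonal to $V$, to all earlier $e_j$, and to $w_1,\dots,w_t$. Play the game with $q_t=P_Vw_t$ and $r^t_j=\eta_j\langle w_t,e_j\rangle$ for $j\le2t-2$. Answer
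$$\pi_t=\sum_{j\le2t}\lambda_j^tv_j,\qquad\text{where }v_j=y_j+\eta_je_j.$$
At the end, put $v_{2n+1}=y^*$ and $Q=\operatorname{conv}\{v_1,\dots,v_{2n+1}\}$. This set meets $T(\mathbb B)$.

Since $e_j\perp w_t$ for $j\ge2t-1$, the functions (3.2) for $(q_t,r^t)$ in the final list are exactly the partial derivatives of $\lambda\mapsto\frac12\|w_t-\sum_j\lambda_jv_j\|^2$. By Lemma 3.4, $\lambda^t$ minimizes this function on the simplex. Hence $\pi_t=P_Qw_t$ for every $t$.

Consider the unit vector $\bar e=(2n)^{-1/2}\sum_{j\le2n}e_j\in\mathcal H_0$. If $w_t\in T(\mathbb B)$, then, because all $\eta_j\ge\delta$ for $j\le 2n$,
$$\|P_Qw_t-w_t\|\ge\langle\pi_t-w_t,\bar e\rangle\ge\frac\delta{\sqrt{2n}}-\varepsilon=\Big(\frac3{\sqrt2}-1\Big)\varepsilon>\varepsilon.$$
So the method fails on $P_Q$, a contradiction. □

**Corollary 3.1** *Let $T$ be any nonzero bounded linear operator. Consider convex functions $h:\mathcal H_2\to[0,\infty)$ that have a $1$-Lipschitz gradient and vanish somewhere in $T(\mathbb B)$. The optimal number of evaluations of $(h,\nabla h)$ with which a deterministic method reaches an evaluated point $y\in T(\mathbb B)$ with $h(y)\le\varepsilon^2/2$ is $1+\mathrm{Acc}(\varepsilon)$, up to absolute constant factors.*

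*Proof* The upper bound follows from Lemma 3.3. For the lower bound, apply Theorem 3.1(iii) to the operator $x\mapsto(Tx,0)\in\mathcal H_2\oplus\ell_2$, which has the same singular values as $T$. One evaluation of $P_Q$ gives the value and gradient of $h(y)=\frac12\operatorname{dist}((y,0),Q)^2$. □

*Remark 3.2*

(i) Consider the problem of [1] when its upper-level operator is the gradient of a strongly convex function and its solution $q^*$ lies in $\mathbb B$. Let $\Phi$ be that function plus the indicator of $D$. By Lemma 3.2, the output of Algorithm 3.2 satisfies $\Phi(\hat x)\le\Phi(q^*)$, with an evaluation bound independent of $\Phi$ and $D$. If $I-S$ is demiclosed at zero, as in [1], then $\hat x\rightharpoonup q^*$ as $\varepsilon\to0$. Strong convexity gives $c\|\hat x-q^*\|^2\le\Phi(q^*)-\Phi(\frac12(\hat x+q^*))$ for some $c>0$. By weak lower semicontinuity, the convergence is therefore strong.

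(ii) Algorithm 3.1 is a Gaussian version of the center-of-gravity method [7]. Log-determinant estimates like that of Lemma 3.1 are familiar in online learning [18, 20], and a maximum over spectral allocations appears in [19]. The averaging in Algorithm 3.3 comes from [8] and is related to accelerated level methods [21] and linear coupling [22]. The test in its Step 2 makes the costs of cutting and descent add.

(iii) Step 2 of the proof of Theorem 3.1 is a string-guessing argument in the spirit of [23]. The factor $\sqrt n$ in Step 4 arises as in lower bounds for the Frank–Wolfe method [25]. Earlier lower bounds for smooth problems use quadratic chains or smoothed maxima [7, 10, 24]. Lemma 3.4 instead loses only a constant fraction of the volume per evaluation, which covers all spectra and accuracies at once.

(iv) The results count evaluations of $S$. The algorithms also compute finite-dimensional integrals and solve convex subproblems with known data, and we make no claim about that cost. The lower bounds in parts (ii) and (iii) of the theorem are proved only for deterministic methods. Upper-level operators that are not gradients are not treated.

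## 4 Explicit examples

In this section $\operatorname{ran}T$ has infinite codimension, and $\tau$ is fixed. The first assumption is automatic if $T$ is compact and $\dim\mathcal H_2=\infty$.

**Table 1** Optimal number of evaluations, up to constant factors. The first row holds uniformly in $d$ and $\varepsilon\le1$. The other rows hold as $\varepsilon\to0$, with constants depending on $T$.

| Operator $T$ | $N_\tau$ and $N_{\rm ne}$ | $N_{\rm pr}$ |
|---|---|---|
| Isometric embedding of $\mathbb R^d$ | $d\log\big(1+\frac1{d\varepsilon^2}\big)$ | $d\log\big(1+\frac1{d\varepsilon}\big)$ |
| Noncompact | $\varepsilon^{-2}$ | $\varepsilon^{-1}$ |
| $s_i\asymp i^{-\alpha}$, $\alpha>0$ | $\varepsilon^{-2/(2\alpha+1)}$ | $\varepsilon^{-1/(\alpha+1)}$ |
| Operator (1.3) | $\dfrac{\log^2(1/\varepsilon)}{\log\log(1/\varepsilon)}$ | $\dfrac{\log^2(1/\varepsilon)}{\log\log(1/\varepsilon)}$ |

To verify the table, note that monotonicity of $\mathrm{Cap}$ gives, for every $\delta>0$,
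$$\min\{\mathrm{Cap}(\delta),\delta^2/\varepsilon^2\}\le\mathrm{Acc}(\varepsilon)\le\mathrm{Cap}(\delta)+\delta^2/\varepsilon^2.\tag{4.1}$$

*Isometric embeddings.* By concavity, $\mathrm{Cap}(\delta)=d\log(1+1/(d\delta^2))$. For the lower bound in (4.1), take $\delta^2=\varepsilon$. For the upper bound, take $\delta^2=\varepsilon$ if $d\varepsilon\ge1$, and $\delta^2=d\varepsilon^2$ otherwise.

*Noncompact operators.* Here $s_\infty=\lim_i s_i>0$. Spreading the weights $p_i$ evenly over more and more indices gives $s_\infty^2/\delta^2\le\mathrm{Cap}(\delta)\le\|T\|^2/\delta^2$. Take $\delta^2=\varepsilon$ in (4.1).

*Power decay.* In Lemma 2.2(ii) we have $k\asymp\delta^{-2/(2\alpha+1)}$, and the $i$th summand lies between $1$ and $O(1)+\alpha\log(k/i)$. Hence $\mathrm{Cap}(\delta)\asymp k$. Take $\delta=\varepsilon^{(2\alpha+1)/(2\alpha+2)}$ in (4.1).

*The operator (1.3).* Truncating the Taylor series of $e^{-st}$ after $i$ terms gives an operator of rank at most $i$ within distance $1/i!$ of $T$. So $s_{i+1}\le1/i!$.

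For a lower bound, write $(Tx)(s)=e^{-s}\int_0^1e^{st}x(1-t)\,dt$. The operator with kernel $e^{st}$ is $\sum_{j\ge0}(t^j\otimes t^j)/j!$, which dominates $\frac1{i!}\sum_{j<i}t^j\otimes t^j$. Therefore
$$s_i\ge\frac{\lambda_{\min}(H_i)}{e\cdot i!},$$
where $H_i$ is the $i\times i$ Hilbert matrix. The trace of $H_i^{-1}$ is the sum of the squared coefficients of the first $i$ orthonormal Legendre polynomials on $[0,1]$. These coefficients have absolute values $\sqrt{2j+1}\binom jl\binom{j+l}l\le\sqrt{2j+1}\,8^j$. Thus $\lambda_{\min}(H_i)\ge e^{-O(i)}$, and
$$\log(1/s_i)=i\log i+O(i).$$

Put $L=\log(1/\delta)$ and let $\delta$ be small. Then $k(\delta)\asymp L/\log L$. Every summand in Lemma 2.2(ii) lies between $1$ and $L+1$, and those with $i\le L/(4\log L)$ are at least $L/2$. Hence $\mathrm{Cap}(\delta)\asymp L^2/\log L$. Taking $\delta=\varepsilon$ and $\delta=\sqrt\varepsilon$ in (4.1) completes the table.

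*Remark 4.1* The step (1.1)–(1.2), iterated on its own, gains nothing comparable from this decay. Fix $0\ne y^*\in T(\mathbb B)$, put $f=y^*/\|y^*\|$, and define
$$Sy=y-P_{[-2\varepsilon,2\varepsilon]}\big(\langle y-y^*,f\rangle\big)f.$$
This mapping is nonexpansive and fixes $y^*$. With $\tau=0$, every step allowed by (1.2) changes $\langle Tx,f\rangle$ by at most $2\varepsilon$. Starting from zero, the iteration therefore needs at least $(\|y^*\|-\varepsilon)/(2\varepsilon)$ evaluations. For the operator (1.3), Algorithm 3.2 needs only $O(\log^2(1/\varepsilon)/\log\log(1/\varepsilon))$.
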